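# Global Superlinear Convergence of Safeguarded Broyden Updates for Regular Set-Valued Vector Fields on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

We study inclusions $0\in\xi(p)+\Pi(p)$ on a complete $n$-dimensional Riemannian manifold, where $\xi$ has a Lipschitz covariant derivative and $\Pi$ is any set-valued vector field with closed graph. Adly, Ngai and Nguyen proved superlinear convergence of Broyden's update from a good initial point and a good initial operator, under metric regularity and strong subregularity. We keep their update, solve the subproblem up to a computable tolerance, and add an acceptance test. Suppose that the slope of the residual is bounded away from zero at the non-solutions of the initial sublevel set. Then the method converges Q-superlinearly from any point of finite residual and any initial operator, with one evaluation of $\xi$ per iteration. Its residual obeys an explicit bound that involves neither curvature nor injectivity radius. Near a solution, metric subregularity alone suffices. A weighted update has R-order greater than one. When scaled by the problem constants, it halves the residual in a number of evaluations whose order is optimal among deterministic methods, in the worst case over manifolds of any given dimension $n\ge6$ and for bounded initial operator error.

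*Keywords:* Variational inclusion, set-valued vector field, Broyden update, Riemannian manifold, Dennis-Moré condition, global convergence, evaluation complexity.

*2020 Mathematics Subject Classification:* 65K15, 90C53, 49J53, 58C06.

## 1. Introduction

Let $\mathbb M$ be a connected complete Riemannian manifold of dimension $n$. Let $\xi$ be a $C^1$ vector field on $\mathbb M$, and let $\Pi$ assign to each point $p$ a possibly empty set $\Pi(p)\subset T_p\mathbb M$. We assume throughout that the graph of $\Pi$ is closed in the tangent bundle. Our problem is the inclusion

$$0_p\in\xi(p)+\Pi(p),\qquad p\in\mathbb M. \tag{1.1}$$

It covers zeros of vector fields, variational inequalities, and systems of equations and inequalities. Its *residual* is $r(p)=d(0_p,\xi(p)+\Pi(p))\in[0,+\infty]$.

Write $\mathcal T_u$ for the parallel transport along $t\mapsto\exp_p(tu)$, $t\in[0,1]$. Adly, Ngai and Nguyen [2] analysed the scheme

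$$0_{p_k}\in\xi(p_k)+B_ku_k+\mathcal T_{u_k}^{-1}\Pi(\exp_{p_k}u_k),\qquad p_{k+1}=\exp_{p_k}u_k, \tag{1.2}$$

in which $B_k$ approximates the covariant derivative $\mathbb D\xi(p_k)$ and is updated by Broyden's formula

$$B_{k+1}=\mathcal T_{u_k}\Big(B_k+\frac{\langle u_k,\cdot\rangle}{\|u_k\|^2}(y_k-B_ku_k)\Big)\mathcal T_{u_k}^{-1},\qquad y_k=\mathcal T_{u_k}^{-1}\xi(p_{k+1})-\xi(p_k). \tag{1.3}$$

Their main convergence result is the following.

**Theorem 1.1.** ([2, Theorems 4.10 and 4.16]) *Let $\bar p$ solve (1.1). Suppose that, near $\bar p$, the field $\xi$ is smooth with $\mathbb D\xi$ Lipschitz, the curvature is bounded, and the exponential maps are bi-Lipschitz with constants $\sigma_1\le1\le\sigma_2$. Suppose that $\xi+\Pi$ is strongly subregular, and metrically regular with constant $\kappa$, at $(\bar p,0_{\bar p})$. If $p_0$ is close enough to $\bar p$ and $\kappa\|B_0-\mathbb D\xi(p_0)\|<\sigma_1/(1+\sigma_2)$, then (1.2)–(1.3) generates a sequence converging superlinearly to $\bar p$.*

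This theorem extends a result in linear spaces [3]. Later work on Broyden's method for constrained inclusions [7] and on inexact Newton methods for (1.1) [15] is local or semilocal. For smooth nonsingular equations in $\mathbb R^n$, Lin, Ye and Zhang [13] obtained the local rate $(1/k)^{k/2}$. Liu and Luo [14] treat full-rank rectangular systems locally without an accurate initial matrix, using Jacobian-vector products.

Global versions of Broyden's method, with asymptotic rates, exist for nonsingular square systems [11, 16] and for reformulations of complementarity problems and variational inequalities [12]. Jiang and Mokhtari [10] proved an explicit global superlinear rate for smooth strongly monotone equations, with an update based on online learning. We know of no global result for Broyden's update with a general set-valued term, even in $\mathbb R^n$.

The obstacle appears already on the real line. Take $\xi(x)=x$, $\Pi(x)=\{|x|/2\}$, $B_0=-1/2$ and $p_0>0$. Then $\xi+\Pi$ is a bi-Lipschitz homeomorphism and $B_0$ is invertible. Yet the model in (1.2) satisfies $p_0-u/2+|p_0+u|/2\ge r(p_0)$ for all $u$. It has no zero and predicts no decrease, so it offers no direction for a line search.

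We overcome this by carrying an operator $W_k$ that bounds the error of $B_k$ direction by direction, up to an unknown constant. The subproblem receives a larger tolerance in directions where $B_k$ is uncertain. Each step then reduces either the residual or the uncertainty.

Suppose that $\mathbb D\xi$ is $\lambda$-Lipschitz, that $r(p_0)<\infty$, and that the slope of $r$ is at least $1/\kappa$ wherever $0<r\le r(p_0)$. Metric regularity with constant $\kappa$ on this sublevel set implies the slope condition. Put $h=\kappa^2\lambda r(p_0)$ and let $\delta\ge\|B_0-\mathbb D\xi(p_0)\|$. Neither $h$ nor $\delta$ has to be small. We prove three results.

1. With Broyden's update, the safeguarded method reaches a solution or converges Q-superlinearly to one. It needs no knowledge of $\kappa,\lambda,\delta$, and solutions need not be isolated. If these constants are used to scale the problem, then
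$$r(p_k)\le r(p_0)\Big(\frac{288\,n\,(1+\kappa\delta+16h)^2}{k}\Big)^{k/2}\qquad(k\ge1).$$
2. With a weighted update and the same scaling, $\kappa^2\lambda r(p_k)\le\epsilon$ after $O\big(n[h+\log(2+\kappa\delta)+\log\log(1/\epsilon)]\big)$ evaluations of $\xi$.
3. For each $n\ge6$ there is a manifold on which every deterministic method using values of $\xi$ needs, in the worst case, a constant multiple of $nh$ evaluations to halve the residual.

Locally, we replace the two regularity hypotheses of Theorem 1.1 by metric subregularity, which each of them implies, and we allow any bound on the initial operator error (Corollary 4.5). All these statements concern the safeguarded method, since the example shows that (1.2) may be unsolvable. We count evaluations of $\xi$ only. The subproblems are nonconvex in general, and their cost is not estimated.

Several ingredients come from earlier work. Thomas [20] introduced a matrix describing the Jacobian error for the local solution of smooth equations, and our weighted update is a variant of his. Optimistic steps and the log-determinant potential are familiar from linear bandits [1]. The use of one parameter to bound both the step and the model residual comes from the LP-Newton method [8]. Our trace estimate adapts the Frobenius norm argument of [5], and estimating residuals along geodesics to avoid curvature follows [9]. For smooth equations with exact Jacobians, a global bound linear in $h$ is due to Nesterov [18].

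Section 2 collects the regularity notions. Section 3 describes the method and proves a computable Dennis-Moré bound. Section 4 contains the convergence results, and Section 5 the lower bound.

## 2. Notations and preliminaries

We write $\Upsilon=\xi+\Pi$ and denote the closed ball by $\mathbb B(p,\rho)$. By the Hopf-Rinow theorem, closed balls are compact and any two points are joined by a minimizing geodesic. Since $\Upsilon$ has closed graph, $r$ is lower semicontinuous, and the distance defining $r(p)$ is attained when finite. The solution set of (1.1) is the closed set $S=\{r=0\}$. For a positive semidefinite self-adjoint operator $W$, put $\|v\|_W=\langle Wv,v\rangle^{1/2}$.

As in [2, 9], $\mathbb D\xi\in\mathrm{Lip}_\lambda(\Omega)$ means that

$$\|\mathcal T_u^{-1}\mathbb D\xi(\exp_pu)\mathcal T_u-\mathbb D\xi(p)\|\le\lambda\|u\|$$

whenever the geodesic $\exp_p(tu)$, $t\in[0,1]$, lies in $\Omega$. For such a geodesic let $J_u=\int_0^1\mathcal T_{tu}^{-1}\mathbb D\xi(\exp_ptu)\mathcal T_{tu}\,dt$. Integration along it gives

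$$\mathcal T_u^{-1}\xi(\exp_pu)=\xi(p)+J_uu, \tag{2.1}$$

$$\|J_u-\mathbb D\xi(p)\|\le\tfrac\lambda2\|u\|,\qquad\|J_u-\mathcal T_u^{-1}\mathbb D\xi(\exp_pu)\mathcal T_u\|\le\tfrac\lambda2\|u\|. \tag{2.2}$$

**Definition 2.1.** The *slope* of $r$ at a point $p$ with $r(p)<\infty$ is

$$|\nabla r|(p)=\limsup_{q\to p}\frac{\max\{r(p)-r(q),0\}}{d(p,q)}.$$

The field $\Upsilon$ is *metrically regular* with constant $\kappa$ at a point $(\bar p,\bar w)$ of its graph if, for all $(p,v)$ near $(\bar p,\bar w)$ in the tangent bundle,

$$\inf\{\|u\|:u\in T_p\mathbb M,\ \mathcal T_uv\in\Upsilon(\exp_pu)\}\le\kappa\,d(v,\Upsilon(p)).$$

It is *metrically subregular* at $\bar p\in S$ if $d(p,S)\le\kappa r(p)$ for some $\kappa$ and all $p$ near $\bar p$.

Subregularity follows from metric regularity at $(\bar p,0_{\bar p})$ by taking $v=0_p$. It also follows from strong subregularity, which bounds $d(p,\bar p)$ instead of $d(p,S)$. If $\Pi\equiv\{0\}$, then $|\nabla r|=\|(\mathbb D\xi)^*\xi\|/\|\xi\|$ outside $S$, so a lower bound on the slope permits singular derivatives.

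The next two facts are standard in the theory of error bounds (cf. [4]). We prove them in the form needed here.

**Lemma 2.2.** *Let $w\in\Upsilon(p)$ with $\|w\|=r(p)>0$. If $\Upsilon$ is metrically regular with constant $\kappa$ at $(p,w)$, then $|\nabla r|(p)\ge1/\kappa$.*

**Proof.** Fix $\kappa'>\kappa$ and take $v=(1-t)w$ with $t>0$ small. There is $u$ with $\|u\|\le\kappa'tr(p)$ and $\mathcal T_uv\in\Upsilon(\exp_pu)$. Hence $r(\exp_pu)\le(1-t)r(p)$. Let $t\downarrow0$ and then $\kappa'\downarrow\kappa$. □

**Lemma 2.3.** *Let $0<\eta\le r(p)<\infty$. Suppose that $|\nabla r|(q)\ge1/\kappa$ for all $q\in\mathbb B(p,2\kappa\eta)$ with $r(p)-\eta<r(q)\le r(p)$. Then some $q\in\mathbb B(p,\kappa\eta)$ satisfies $r(q)\le r(p)-\eta$.*

**Proof.** For $\kappa'\in(\kappa,2\kappa]$, let $q$ minimize the coercive lower semicontinuous function $\max\{r,r(p)-\eta\}+d(p,\cdot)/\kappa'$. Comparison with $p$ gives $r(q)\le r(p)$ and $d(p,q)\le\kappa'\eta$.

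If $r(q)>r(p)-\eta$, the same inequality holds near $q$. Minimality then gives $|\nabla r|(q)\le1/\kappa'$, a contradiction. So $r(q)\le r(p)-\eta$. Let $\kappa'\downarrow\kappa$ and take a cluster point. □

## 3. A computable Dennis-Moré bound for Broyden-type updates

**Algorithm 3.1.** Choose $p_0$ with $0<r(p_0)<\infty$, any linear operator $B_0$ on $T_{p_0}\mathbb M$, and numbers $\Delta_0\ge r(p_0)$ and $\delta_0>0$. Put $W_0=\delta_0^2I$. At iteration $k$, stop if $r_k:=r(p_k)=0$. Otherwise set $\eta_k=\min\{r_k,\Delta_k\}$ and, for $u\in T_{p_k}\mathbb M$,

$$m_k(u)=d\big(0_{p_k},\,\xi(p_k)+B_ku+\mathcal T_u^{-1}\Pi(\exp_{p_k}u)\big),\qquad\omega_k(u)=\|u\|_{W_k}+\tfrac12\|u\|^2.$$

*Step 1 (trial point).* Call $(\gamma,u)$ *admissible* if

$$\gamma\ge1,\qquad\|u\|\le\gamma\eta_k,\qquad m_k(u)\le r_k-\eta_k+\gamma\,\omega_k(u). \tag{3.1}$$

Choose any admissible pair $(\gamma_k,u_k)$ with $\gamma_k$ at most twice the infimum of the admissible $\gamma$. Put

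$$s_k=\|u_k\|,\qquad q_k=\exp_{p_k}u_k,\qquad y_k=\mathcal T_{u_k}^{-1}\xi(q_k)-\xi(p_k).$$

*Step 2 (update).* Let $V_k=W_k+\frac12a_ks_kI$, where one of the following rules is used throughout:

$$\text{(B)}\quad a_k=\delta_0+\sum_{j<k}s_j,\quad c_k=\frac{u_k}{s_k^2};\qquad\qquad\text{(T)}\quad a_k=1,\quad c_k=\frac{V_ku_k}{\langle V_ku_k,u_k\rangle}.$$

With $\Lambda_k=I-\langle c_k,\cdot\rangle u_k$, define

$$\widehat B_k=B_k+\langle c_k,\cdot\rangle(y_k-B_ku_k),\qquad\widehat W_k=\Big(1+\frac{s_k}{a_k}\Big)\Big(\Lambda_k^*V_k\Lambda_k+\tfrac12a_ks_kI\Big). \tag{3.2}$$

*Step 3 (test).* If $r(q_k)\le r_k-\eta_k/2$, *accept* the step and set

$$p_{k+1}=q_k,\quad B_{k+1}=\mathcal T_{u_k}\widehat B_k\mathcal T_{u_k}^{-1},\quad W_{k+1}=\mathcal T_{u_k}\widehat W_k\mathcal T_{u_k}^{-1},\quad\Delta_{k+1}=\max\{\Delta_k,2\eta_k\}.$$

Otherwise *reject* it and set $p_{k+1}=p_k$, $B_{k+1}=\widehat B_k$, $W_{k+1}=\widehat W_k$ and $\Delta_{k+1}=\Delta_k/2$.

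**Remark 3.2.** Since $m_k(0)=r_k$, an admissible step is nonzero. Every $W_k$ is positive definite, so Step 2 is well defined. Each iteration, accepted or rejected, evaluates $\xi$ only at $q_k$.

Under rule (B), the update at an accepted step is exactly (1.3), and $W_k$ affects only the tolerance. Condition (3.1) is an instance of the inexact subproblem in [2, (1.5)]. An exact solution of (1.2) with $\|u_k\|\le2\eta_k$ may always be chosen, with $\gamma_k=2$. Rule (T) is the variant of Thomas's update.

Call iteration $k$ *full* if $\eta_k=r_k$ and *damped* otherwise. The results of this section hold for as long as the algorithm runs, without any regularity of $\Upsilon$.

**Lemma 3.3.** *One has $\sum_{j<k}\eta_j\le8\Delta_0$. Among the first $k$ iterations, there are at most as many accepted damped iterations as rejected ones.*

**Proof.** We show that $2\Delta_j+6r_j$ decreases by at least $\eta_j$ at each iteration. At a rejection it decreases by $\Delta_j\ge\eta_j$. At an acceptance, $\Delta_j$ increases by at most $\eta_j$ and $r_j$ decreases by at least $\eta_j/2$. Thus $\sum_{j<k}\eta_j\le2\Delta_0+6r_0\le8\Delta_0$.

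Let $D_j$ and $R_j$ count the accepted damped iterations and the rejected iterations before $j$. The former double $\Delta$, the latter halve it, and the remaining iterations do not decrease it. So $\Delta_j\ge2^{D_j-R_j}\Delta_0$. If iteration $j$ is damped, then $\Delta_j<r_j\le\Delta_0$, which forces $D_j<R_j$. Induction gives $D_k\le R_k$. □

**Lemma 3.4.** *Let $\mathbb D\xi\in\mathrm{Lip}_\lambda(\Omega)$ and $\beta\ge\max\{\lambda,\|B_0-\mathbb D\xi(p_0)\|/\delta_0\}$. Suppose that the geodesics $\exp_{p_j}(tu_j)$, $t\in[0,1]$, lie in $\Omega$ for $j<k$. Then*

$$\|(B_k-\mathbb D\xi(p_k))v\|\le\beta\|v\|_{W_k}\qquad(v\in T_{p_k}\mathbb M). \tag{3.3}$$

*If the geodesic of $u\in T_{p_k}\mathbb M$ also lies in $\Omega$, then*

$$r(\exp_{p_k}u)\le m_k(u)+\beta\omega_k(u),\qquad m_k(u)\le r(\exp_{p_k}u)+\beta\omega_k(u). \tag{3.4}$$

**Proof.** Inequality (3.3) holds at index $0$. Assume it at an index $j<k$, and omit this index. By (2.1), $y=J_uu$, so $\widehat B-J_u=(B-J_u)\Lambda$.

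Let $G$ be either $\mathbb D\xi(p)$ or $\mathcal T_u^{-1}\mathbb D\xi(q)\mathcal T_u$. By (2.2) and the Cauchy-Schwarz inequality,

$$\begin{aligned}\|(\widehat B-G)v\|&\le\beta\Big(\|\Lambda v\|_W+\frac s2\|\Lambda v\|+\frac s2\|v\|\Big)\\&\le\beta\Big(1+\frac sa\Big)^{1/2}\Big(\|\Lambda v\|_W^2+\frac{as}2\|\Lambda v\|^2+\frac{as}2\|v\|^2\Big)^{1/2}=\beta\|v\|_{\widehat W}.\end{aligned}$$

The first choice of $G$ gives (3.3) at index $j+1$ after a rejection. The second gives it after an acceptance, because $\mathcal T_u$ is an isometry.

For the last assertion, (2.1) shows that $r(\exp_{p_k}u)$ is given by the formula for $m_k(u)$ with $J_u$ in place of $B_k$. By (2.2) and (3.3), $\|(B_k-J_u)u\|\le\beta\omega_k(u)$. □

Define the computable quantities

$$\varepsilon_k=\omega_k(u_k)/s_k,\qquad x_k=\langle V_ku_k,u_k\rangle/s_k^2.$$

Under the hypotheses of Lemma 3.4, the Dennis-Moré quotient satisfies

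$$\frac{\|(B_k-\mathbb D\xi(p_k))u_k\|}{\|u_k\|}\le\beta\varepsilon_k. \tag{3.5}$$

The next theorem controls $\varepsilon_k$ by the step lengths alone.

**Theorem 3.5.** *Under rule* (B),

$$\sum_{j<k}\varepsilon_j^2\le n\Big(\delta_0+\sum_{j<k}s_j\Big)^2. \tag{3.6}$$

*Under rule* (T), *$\varepsilon_j\le\sqrt{x_j}+x_j$, and for all $t>0$ and $K<k$,*

$$\sum_{j=K}^{k-1}\log\Big(1+\frac{x_j}t\Big)\le n\log\Big(1+\frac{\|W_K\|}t\Big)+n\Big(1+\frac1t\Big)\sum_{j=K}^{k-1}s_j. \tag{3.7}$$

*Under either rule, an infinite run with $\sum_js_j<\infty$ has $\varepsilon_j\to0$.*

**Proof.** The operators $W_{j+1}$ and $\widehat W_j$ have the same eigenvalues.

*Rule* (B). Here $\Lambda_j$ is the orthogonal projection onto $u_j^\perp$, and $1+s_j/a_j=a_{j+1}/a_j$. Taking traces in (3.2) gives

$$\frac{\operatorname{tr}W_{j+1}}{a_{j+1}}=\frac{\operatorname{tr}W_j}{a_j}+ns_j-\frac{x_j}{a_j}.$$

Hence $\sum_{j<k}x_j/a_j\le na_k$. By Cauchy-Schwarz, $\varepsilon_j^2\le(1+\frac{s_j}{2a_j})x_j\le a_kx_j/a_j$ for $j<k$. This proves (3.6).

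*Rule* (T). Put $z=u_j/s_j$. Then $x_j=\|z\|_{W_j}^2+s_j/2$ and $\varepsilon_j=\|z\|_{W_j}+s_j/2\le\sqrt{x_j}+x_j$.

Write $V=V_j$ and $V'=\Lambda_j^*V\Lambda_j=V-\langle Vz,\cdot\rangle Vz/x_j$. The determinant formula for a rank-one perturbation gives

$$\frac{\det(tI+V')}{\det(tI+V)}=1-\frac{\langle(tI+V)^{-1}Vz,Vz\rangle}{x_j}=\frac t{x_j}\langle V(tI+V)^{-1}z,z\rangle\le\frac t{t+x_j}.$$

The last step is Jensen's inequality for the concave function $x\mapsto x/(t+x)$.

Let $\Psi(X)=\log\det(I+X/t)$. For positive semidefinite $X$ and $b\ge0$,

$$\Psi(X+bI)\le\Psi(X)+nb/t,\qquad\Psi((1+b)X)\le\Psi(X)+nb.$$

Applying these estimates to (3.2), we find

$$\Psi(W_{j+1})\le\Psi(W_j)-\log(1+x_j/t)+n(1+1/t)s_j.$$

Summation proves (3.7), since $\Psi\ge0$. The final assertion follows from (3.6), or from (3.7) with $t=1$ and $K=0$. □

## 4. Global convergence of the Riemannian Broyden-type updates

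Given $\kappa,\lambda>0$ and $\delta\ge\|B_0-\mathbb D\xi(p_0)\|$, put

$$\Gamma=2\max\{1,\kappa,\lambda,\delta/\delta_0\},\qquad\Omega=\mathbb B(p_0,2\Gamma r_0),$$

$$N=\begin{cases}9n\Gamma^4(\delta_0+8\Gamma\Delta_0)^2&\text{under rule (B)},\\[2pt]2n\big[\log(1+36\Gamma^4\delta_0^2)+296\,\Gamma^5\Delta_0\big]&\text{under rule (T)}.\end{cases}$$

These constants are used only in the analysis.

**Assumption 4.1.** We have $\mathbb D\xi\in\mathrm{Lip}_\lambda(\Omega)$, and one of the following holds:

- (H1) $|\nabla r|(p)\ge1/\kappa$ for all $p\in\Omega$ with $0<r(p)\le r_0$.
- (H2) $d(p,S)\le\kappa r(p)$ for all $p\in\Omega$, and $r_0\le2^{-N}\Delta_0$.

Condition (H1) imposes no smallness on $r_0$ or $\delta$, and it does not presuppose a solution. If the algorithm stops at a solution, we continue $(p_k)$ as a constant sequence.

**Theorem 4.2.** (Global superlinear convergence) *Under Assumption 4.1, Algorithm 3.1 is well defined with either rule, and every run has the following properties.*

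(i) *At most $N$ iterations are rejected, and all but at most $2N$ are full and accepted.*

(ii) *The sequence $(p_k)$ converges to a solution $p^*$, and $d(p_k,p^*)\le2\Gamma r_k$ for all $k$. If the run is infinite, the Dennis-Moré quotient in (3.5) tends to zero and*

$$\lim_{k\to\infty}\frac{d(p_{k+1},p^*)}{d(p_k,p^*)}=\lim_{k\to\infty}\frac{r_{k+1}}{r_k}=0.$$

(iii) *Under rule* (B), *$r_k\le r_0(2N/k)^{k/2}$ for all $k\ge1$.*

(iv) *Under rule* (T), *put $L=e^{8\Gamma\Delta_0}(\delta_0^2+8\Gamma\Delta_0)$ and $A=600\,\Gamma^9(N+2)(1+L)$. For every integer $i\ge0$,*

$$r_k\le2^{-(5/4)^i}\qquad\text{whenever}\qquad k\ge2N+\lceil\log_2(2+2Ar_0)\rceil+2ni.$$

*In particular, the R-order is at least $(5/4)^{1/(2n)}$.*

The main step is to bound $\gamma_k$. A minimizing geodesic to a point of smaller residual turns out to be admissible, however inaccurate $B_k$ may be. This replaces the perturbation argument of [2], which is where curvature enters in that paper.

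**Lemma 4.3.** *Under Assumption 4.1, Step 1 can be carried out whenever $r_k>0$. Moreover, $\gamma_k\le\Gamma$, the trial geodesics lie in $\Omega$, and at most $N$ iterations are rejected. With $\theta_k=3\Gamma^2\varepsilon_k$,*

$$r(q_k)\le r_k-\eta_k+\tfrac32\Gamma\varepsilon_ks_k\le r_k-\eta_k+\tfrac12\theta_k\eta_k. \tag{4.1}$$

*Under rule* (B), *also $\sum_k\theta_k^2\le N$.*

**Proof.** Put $\beta=\Gamma/2$. Suppose that the iterations $j<k$ have been carried out, with $\gamma_j\le\Gamma$ and trial geodesics in $\Omega$. Then (3.1) and (3.4) give (4.1) for these iterations. In particular, a rejected iteration has $\theta_j>1$. By Lemma 3.3,

$$\sum_{j<k}s_j\le8\Gamma\Delta_0. \tag{4.2}$$

We first count the rejections before $k$. Under rule (B), (3.6) gives $\sum_{j<k}\theta_j^2\le N$, so there are at most $N$ of them. Under rule (T), take $t=1/(36\Gamma^4)$. If $x_j\le t$, then $\varepsilon_j\le2\sqrt t$ and $\theta_j\le1$. Each rejection therefore contributes more than $\log2>1/2$ to the left side of (3.7). For $K=0$, the right side is at most $N/2$ by (4.2). Again there are at most $N$ rejections.

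An accepted step satisfies $s_j\le\Gamma\eta_j\le2\Gamma(r_j-r_{j+1})$, and a rejected step does not move the iterate. Hence

$$d(p_j,p_k)\le2\Gamma(r_j-r_k)\qquad(j\le k), \tag{4.3}$$

and so $\mathbb B(p_k,2\Gamma r_k)\subset\Omega$.

Now let $r_k>0$. We claim that some point $\bar q$ satisfies

$$d(p_k,\bar q)\le\kappa\eta_k,\qquad r(\bar q)\le r_k-\eta_k.$$

Under (H1), this is Lemma 2.3. Under (H2), the bound on rejections gives $\Delta_k\ge2^{-N}\Delta_0\ge r_k$. Thus $\eta_k=r_k$, and a nearest solution serves as $\bar q$.

Write $\bar q=\exp_{p_k}\bar u$ with $\|\bar u\|=d(p_k,\bar q)\le\beta\eta_k$. The geodesic of $\bar u$ lies in $\Omega$, and (3.4) yields

$$m_k(\bar u)\le r_k-\eta_k+\beta\omega_k(\bar u).$$

So $(\beta,\bar u)$ is admissible. Step 1 can therefore be carried out, and $\gamma_k\le2\beta=\Gamma$. Since $s_k\le\Gamma r_k$, the new trial geodesic lies in $\Omega$. This completes the induction. □

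**Proof of Theorem 4.2.** Statement (i) follows from Lemmas 4.3 and 3.3.

*Proof of* (ii). A full accepted iteration at least halves the residual, so $r_k\to0$ by (i). By (4.3), $(p_k)$ converges to a point $p^*$ with $d(p_k,p^*)\le2\Gamma r_k$. Lower semicontinuity gives $r(p^*)=0$.

Suppose that the run is infinite. By (4.2) and Theorem 3.5, $\theta_k\to0$, so the quotient in (3.5) tends to zero. All late iterations are full and accepted. For these, (4.1) gives $r_{k+1}\le\theta_kr_k/2$ and

$$d(p_{k+1},p^*)\le2\Gamma r_{k+1}\le\theta_ks_k.$$

Since $p_k\to p^*$ and $s_k\to0$, the trial geodesics are eventually minimizing. Then $s_k\le d(p_k,p^*)+d(p_{k+1},p^*)$, and for large $k$,

$$d(p_{k+1},p^*)\le\frac{\theta_k}{1-\theta_k}\,d(p_k,p^*).$$

*Proof of* (iii). We may assume $r_k>0$. Put $\theta_j'=1$ at accepted damped iterations and $\theta_j'=\theta_j$ at the others. By (4.1), and because $\theta_j>1$ at rejections, $r_{j+1}\le\theta_j'r_j$ in every case. Lemmas 3.3 and 4.3 give $\sum_{j<k}(\theta_j')^2\le2N$. The arithmetic-geometric mean inequality now yields $\prod_{j<k}\theta_j'\le(2N/k)^{k/2}$.

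*Proof of* (iv). Under rule (T), $\Lambda_j^*V_j\Lambda_j\preceq V_j$, so $\|W_{j+1}\|\le(1+s_j)(\|W_j\|+s_j)$. Induction and (4.2) give $\|W_j\|\le L$ for all $j$.

Fix $K$ with $0<Ar_K\le1$, and put $t=\Gamma(N+2)r_K\le1$. From index $K$ on, the sum of the $\eta_j$ is at most $2r_K$ over accepted iterations and at most $Nr_K$ over rejected ones. Thus $\sum_{j\ge K}s_j\le t$, and (3.7) gives

$$\sum_{j\ge K}\log(1+x_j/t)\le n\log(1+L/t)+2n.$$

Unless the algorithm stops earlier, one of the next $2n$ full accepted iterations therefore satisfies $1+x_j/t\le e(1+L/t)^{1/2}$. Since $81e^2<600$, this iteration has

$$x_j^2\le e^2(1+L)t\le\frac{Ar_K}{81\Gamma^8}\le1.$$

Consequently $\theta_j/2\le3\Gamma^2\sqrt{x_j}\le(Ar_K)^{1/4}$, and (4.1) gives $Ar_{j+1}\le(Ar_K)^{5/4}$.

After $\lceil\log_2(2+2Ar_0)\rceil$ full accepted iterations we have $Ar_k\le1/2$. The residuals are nonincreasing, so $2ni$ further full accepted iterations give $Ar_k\le2^{-(5/4)^i}$. Since $A\ge1$ and there are at most $2N$ other iterations, (iv) follows. □

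We next state the global and local consequences in terms of metric regularity and subregularity.

**Corollary 4.4.** (Arbitrary initial data) *Let $\mathbb D\xi$ be Lipschitz on $\mathbb M$ and let $0<r(p_0)<\infty$. Suppose that $\{r\le r(p_0)\}$ is bounded and that $\Upsilon$ is metrically regular at every point $(p,w)$ of its graph with $\|w\|\le r(p_0)$. Then the conclusions of Theorem 4.2 hold for every $B_0$, every $\delta_0>0$ and every $\Delta_0\ge r(p_0)$.*

**Proof.** The indicated part of the graph is compact. A regularity constant at one point is valid at all nearby points of the graph, so a single constant serves for all of them. Lemma 2.2 gives (H1). □

**Corollary 4.5.** (Local convergence under subregularity) *Let $\Upsilon$ be metrically subregular at $\bar p\in S$, and let $\mathbb D\xi$ be Lipschitz near $\bar p$. For all $\delta,\delta_0,\Delta_0>0$ there is $\alpha>0$ such that the conclusions of Theorem 4.2 hold whenever*

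$$d(p_0,\bar p)+r(p_0)\le\alpha,\qquad\|B_0-\mathbb D\xi(p_0)\|\le\delta.$$

**Proof.** Let $\kappa$ and $\lambda$ be valid on $\mathbb B(\bar p,\rho)$, and take $\alpha=\min\{2^{-N}\Delta_0,\rho/(2\Gamma)\}$. Then $\Omega\subset\mathbb B(\bar p,\rho)$ and (H2) holds. □

**Remark 4.6.** A point $p$ near $\bar p$ may have a large or infinite residual. One preliminary step then supplies a starting point for Corollary 4.5. Let $u$ minimize the coercive lower semicontinuous function

$$\|u\|+d\big(0_p,\xi(p)+\mathcal T_u^{-1}\Pi(\exp_pu)\big).$$

Comparison with a minimizing geodesic to $\bar p$, using (2.1), shows that the minimum is $O(d(p,\bar p))$. By (2.1) again, $p_0=\exp_pu$ satisfies $d(p_0,\bar p)+r(p_0)=O(d(p,\bar p))$.

When the problem constants are known, scaling simplifies the bounds.

**Corollary 4.7.** (Evaluation complexity) *Let $\mathbb D\xi\in\mathrm{Lip}_\lambda(\mathbb M)$, let $|\nabla r|\ge1/\kappa$ on $\{0<r\le r_0\}$, and let $\|B_0-\mathbb D\xi(p_0)\|\le\delta$. Put $h=\kappa^2\lambda r_0$ and $H=h+\log(2+\kappa\delta)$. Multiply the metric tensor by $(\kappa\lambda)^2$, multiply $\xi,\Pi,B_0$ by $\kappa$, and run Algorithm 3.1 with $\Delta_0=h$ and $\delta_0=1+\kappa\delta$. Then the original residual satisfies the following bounds, where $C$ is an absolute constant.*

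(i) *Under rule* (B), *$r(p_k)\le r_0\big(288n(1+\kappa\delta+16h)^2/k\big)^{k/2}$ for $k\ge1$.*

(ii) *Under rule* (T), *$r(p_k)\le r_0/2$ for $k\ge CnH$. For $0<\epsilon\le1/e$, one has $\kappa^2\lambda r(p_k)\le\epsilon$ whenever $k\ge Cn(H+\log\log(1/\epsilon))$.*

**Proof.** Scaling leaves the connection and the exponential map unchanged. It multiplies distances by $\kappa\lambda$, residuals by $\kappa^2\lambda$, and $\mathbb D\xi$ by $\kappa$. The constants $(\kappa,\lambda,\delta,r_0)$ thus become $(1,1,\kappa\delta,h)$, and $\Gamma=2$.

Under rule (B), $N=144n(1+\kappa\delta+16h)^2$. Under rule (T), $N=O(nH)$ and $\log(2+2Ah)=O(H+\log n)=O(nH)$. Apply parts (i), (iii) and (iv) of Theorem 4.2. □

## 5. A lower bound for the number of evaluations

We show that the term $nh$ in Corollary 4.7(ii) cannot be improved by a bound valid on all manifolds. A *deterministic method* here knows $\mathbb M$, $\Pi$, $p_0$ and the problem constants. It chooses each evaluation point as a function of the values of $\xi$ seen so far. Its output is counted as an evaluation point.

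The proof uses a resisting oracle in the sense of [17]. Exponential volume growth was used for Riemannian lower bounds in [6]. Lower bounds proportional to the dimension times a number of stages are known for finding stationary points in high-dimensional Euclidean spaces [19, 21]. In our construction the dimension is fixed and the number of stages is unrestricted.

**Theorem 5.1.** *There is an absolute constant $\lambda_*$ with the following property. For every $n\ge6$ and $\rho>0$, there are a connected complete $n$-dimensional manifold $\mathbb M$, a point $p_0$ and a field $\Pi$ with closed graph such that, for every deterministic method and every integer $Q\ge1$, some smooth vector field $\xi$ satisfies:*

(i) *$\mathbb D\xi\in\mathrm{Lip}_{\lambda_*}(\mathbb M)$, $\|\mathbb D\xi(p_0)\|\le1$ and $r(p_0)=\rho$;*

(ii) *$|\nabla r|\ge1/15$ on $\{0<r<\infty\}$;*

(iii) *$r\ge\rho-189Q/n$ at each of the first $Q$ evaluation points.*

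Put $m=n-2$ and $\nu=\lfloor m/4\rfloor$, so that $\nu\ge n/9$. Call $v\in\mathbb R^m$ *peaked* if $\|v\|\le1$ and, for some $i$, one has $v_i\ge3/4$ and $|v_j|\le\sqrt3/4$ for all $j\ne i$.

**Lemma 5.2.** *For any set of at most $\nu$ vectors in $\mathbb R^m$, some peaked vector is orthogonal to all of them.*

**Proof.** Let $P$ be the orthogonal projection onto their orthogonal complement. Since $\operatorname{tr}P\ge3m/4$, some diagonal entry $P_{ii}$ is at least $3/4$. The vector $v=Pe_i$ has $\|v\|^2=v_i=P_{ii}\le1$, and $\sum_{j\ne i}v_j^2=v_i(1-v_i)\le3/16$. □

**Proof of Theorem 5.1.** *The manifold.* For each finite word $\sigma$ in the letters $1,\dots,m$, take a copy of $\mathbb R^{m+1}$ with basis $e_0,\dots,e_m$. We call it the *cell* $\sigma$.

For each $\sigma$ and each letter $i$, remove the open unit ball about $22e_i$ from cell $\sigma$, and the open unit ball about $22e_0$ from cell $\sigma i$. Join the two boundary spheres by a neck $[-1,1]\times\mathbb S^m$ with metric $d\tau^2+b(\tau)^2g_{\mathbb S^m}$. Here $b$ is a fixed smooth positive function equal to $|\tau|$ for $|\tau|\ge1/2$. Glue by isometries, so that one meridian joins $21e_i$ to $21e_0$.

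The ends of each neck are flat shells, so the result is a smooth connected Riemannian manifold $X$. A bounded set meets finitely many cells, each in a bounded set, so $X$ is complete. Put $\mathbb M=X\times\mathbb R$, with last coordinate $z$. Let $p_0=(o,0)$, where $o$ is the origin of the cell of the empty word.

*The field $\Pi$.* Join the origins of cells $\sigma$ and $\sigma i$ by the segment from $0$ to $21e_i$, the meridian, and the segment from $21e_0$ to $0$. These edges have length $44$ and form a closed tree $Y\subset X$. Parametrize each edge by arc length $t\in[0,44]$, starting in cell $\sigma$.

Let $\varphi:Y\to[0,12]$ be the continuous function that vanishes at the vertices and has derivative $3/5$ on $(0,20)$ and $-1/2$ on $(20,44)$ along each edge. Define

$$\Pi(x,z)=T_xX\times[\rho+\varphi(x),+\infty)\quad(x\in Y),\qquad\Pi(x,z)=\emptyset\quad(x\notin Y).$$

This field has closed graph.

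*The fields $\xi$.* Fix a smooth function $\psi$ with $0\le\psi'\le1$, equal to $t$ for $t\le20$ and to a constant $\psi_\infty\le21$ for $t\ge21$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define $\Phi:\mathbb R^{m+1}\to\mathbb R^m$ by

$$\Phi_i(x)=x_i\chi(\|x\|)+\psi(x_i)-x_i\chi(x_i),\qquad i=1,\dots,m.$$

For $t\ge0$ and $i\ge1$, we have $\Phi(te_i)=\psi(t)e_i$ and $\Phi(te_0)=0$. Moreover, $\Phi$ equals $\psi_\infty e_i$ on the closed unit ball about $22e_i$, and it vanishes on the closed unit ball about $22e_0$.

For $\|v\|\le1$, the Hessian of $\langle v,\Phi\rangle$ is bounded by an absolute constant $\lambda_*$. Indeed, the first term of $\Phi$ contributes a linear form of norm at most one times a fixed radial cutoff. The other terms contribute a diagonal Hessian with bounded entries.

Choose a peaked vector $v_\sigma$ for each cell. On the cell $\sigma=i_1\cdots i_l$ put

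$$f(x)=-\sum_{j=1}^l\langle v_{i_1\cdots i_{j-1}},\psi_\infty e_{i_j}\rangle-\langle v_\sigma,\Phi(x)\rangle. \tag{5.1}$$

On the neck leading into $\sigma$, use the same formula with $\Phi=0$. Then $f$ is smooth on $X$, is constant on each neck, and has Hessian bounded by $\lambda_*$.

Let $\xi=f\,\partial_z$. The residual is $\max\{F,0\}$ over $Y$, where $F=\rho+\varphi+f$, and it is infinite elsewhere. Since $\partial_z$ is parallel, $f(o)=0$ and $\|\nabla f(o)\|\le1$, statement (i) holds.

To prove (ii), let $v=v_\sigma$ have its peak at $i$. On the edge from $\sigma$ to $\sigma j$ we have $F'=\varphi'-v_j\psi'$. Hence:

- if $0<t<20$ and $j=i$, then $F'\le3/5-3/4<-1/15$;
- if $0<t<20$ and $j\ne i$, then $F'\ge3/5-\sqrt3/4>1/15$;
- if $20<t<44$, then $F'\le-1/2+\sqrt3/4<-1/15$.

Thus $F$ decreases at rate at least $1/15$ in some direction along $Y$ from every point of $Y$. At a vertex take the edge of the peak, and at $t=20$ move forward. This proves (ii) for every choice of the peaked vectors.

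*The oracle.* By (5.1), an evaluation involves one inner product for each cell on the path from the root to the evaluation point. We say that it *tests* each of these cells with the corresponding vector $\psi_\infty e_{i_j}$ or $\Phi(x)$. For each cell, record the set of distinct test vectors received so far.

When a cell receives its $(\nu+1)$-th distinct vector, use Lemma 5.2 to fix $v_\sigma$ orthogonal to the previous $\nu$, and call the cell *fixed*. Answer each evaluation by (5.1), using zero for the terms of unfixed cells. After $Q$ evaluations, give each unfixed cell a peaked vector orthogonal to all its test vectors. The resulting field $\xi$ agrees with every answer given.

Each evaluation enlarges at most one nonempty test set. To see this, consider the first cell on its path that receives a new vector. Either the path ends there, or the new vector is $\psi_\infty e_i$ and the path continues through neck $i$. In the second case no earlier path used this neck, so all later cells on the path have empty test sets.

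Fixing a cell requires $\nu$ enlargements of a nonempty set. At most $Q/\nu$ cells are therefore fixed during the $Q$ evaluations. At an evaluation point over $Y$, each fixed cell contributes at least $-21$ to (5.1), and the other cells contribute zero. Since $\varphi\ge0$,

$$r\ge\rho-21Q/\nu\ge\rho-189Q/n.$$

At all other evaluation points $r=+\infty$. This proves (iii). □

**Remark 5.3.** For these problems one may take $\kappa=15$, $\lambda=\lambda_*$, $B_0=0$ and $\delta=1$, so that $h=225\lambda_*\rho$. By Theorem 5.1, halving the residual requires at least $n\rho/378$ evaluations in the worst case. By Corollary 4.7(ii), rule (T) needs $O(n(1+h))$ evaluations on any manifold when $\kappa\delta\le15$. For $n\ge6$ and $h\ge1$, the deterministic worst-case cost of halving the residual on this class is therefore of exact order $nh$. We make no optimality claim for randomized methods, for the $\log\log(1/\epsilon)$ term, or for the quadratic dependence on $h$ under rule (B).
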